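# Optimal regret for degenerate online resource allocation under a dual growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ resources to $T$ random requests that arrive one at a time. Our only structural assumption is that the expected dual function grows at least like $\mathrm{dist}(y,Y^*)^\kappa$, $\kappa>1$, away from its set $Y^*$ of optimal prices. When $Y^*$ is not a single point, the best known regret under this condition is $O(\sqrt T)$. We prove that for every fixed $m\ge2$ the minimax regret is $\Theta(T^{\frac12-\frac1{2\kappa}})$, with no logarithmic gap, whether or not the request distribution is known. Quadratic growth therefore gives $\Theta(T^{1/4})$, in place of the logarithmic rates of the non-degenerate theory. The cause is curvature of $Y^*$. We also show that the exponent depends on the dimension: with polynomially many resources and a known distribution, the optimal regret is $\widetilde\Theta(T^{\frac12-\frac1{2\kappa+2}})$.

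## 1. Introduction and problem setup

In online resource allocation, a learner serves a random stream of requests from a fixed stock and tries to earn almost as much as if it had seen the whole stream in advance.

There are $m$ resources and $T$ rounds. The stock is $Tb$, where $b\in[b_0,B]^m$ and $b_0>0$. A request is a compact *menu* $\theta\subset[0,B]\times[0,B]^m$ of options $(c,a)$, with reward $c$ and consumption $a$. Every menu contains the rejection $(0,0)$. The requests $\theta_1,\dots,\theta_T$ are drawn independently from a distribution $P$.

A *policy* sees $\theta_t$ and then picks $(c_t,a_t)\in\theta_t$, subject to $\sum_t a_t\le Tb$. *Online linear programming* is the case of accept/reject menus $\{(0,0),(c,a)\}$. Let $\mathrm{OPT}$ be the best total reward in hindsight, with fractional choices allowed. The *regret* is $\mathbb E[\mathrm{OPT}-\sum_tc_t]$.

For prices $y\in\mathbb R^m_+$, define the dual functions
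$$f_t(y)=\max_{(c,a)\in\theta_t}\{c+\langle y,b-a\rangle\},\qquad f(y)=\mathbb Ef_t(y).$$
By duality, $\mathrm{OPT}=\min_{y\ge0}\sum_tf_t(y)$. Let $f^*$ be the minimum of $f$, let $Y^*$ be its set of minimizers, and let $d(y)$ be the $\ell_1$ distance from $y$ to $Y^*$. The *dual growth condition*, also called a dual error bound, is
$$f(y)-f^*\ge\lambda\, d(y)^\kappa\quad\text{whenever } y\ge0,\ d(y)\le1. \tag{1}$$

Let $\mathcal P^\kappa_m$ be the class of instances $(P,b)$ that satisfy (1). We fix $B\ge6$, $b_0\le1/2$ and $0<\lambda\le\lambda_0(\kappa)$; these restrictions only make room for our hard instances. Define
$$R^*_T(\mathcal P)=\inf_{\text{policy}}\ \sup_{\mathcal P}\ \text{regret},\qquad R^{\rm kn}_T(\mathcal P)=\sup_{\mathcal P}\ \inf_{\text{policy}}\ \text{regret}.$$
In the first quantity the policy knows $T$, $b$ and the class. In the second it also knows $P$, so $R_T^{\rm kn}\le R_T^*$.

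Regret $O(\sqrt T)$ is possible without any growth condition (Li, Sun & Ye, 2020; Balseiro et al., 2023). Finitely many request types allow constant regret (Bumpensanti & Wang, 2020; Vera & Banerjee, 2021). Continuous distributions allow essentially logarithmic regret under smoothness and non-degeneracy (Li & Ye, 2022; Bray, 2024). Chen & Wang (2025) weaken these assumptions, but their distributions still have a unique optimal price. They leave irregular distributions with several resources open.

Gao et al. (2025) study the growth condition on its own. Their first-order method has regret plus constraint violation $O(T^{\frac{\kappa-1}{2\kappa-1}}\log T)$ when $Y^*$ is a single point. Otherwise it improves on $\sqrt T$ only by a constant.

The fast rates known for non-unique prices concern special structures. For the multisecretary problem, which has one resource, Besbes et al. (2024) obtain $\widetilde\Theta(T^{\frac12-\frac1{2\kappa-2}})$, where $\kappa\ge2$ is their $\beta+2$. Jiang et al. (2022) obtain $O(\log^2T)$ for finitely many consumption vectors, and Zhang (2026) lets a random size scale these vectors. In all these models $Y^*$ is a polytope. What can growth alone guarantee when $Y^*$ is an arbitrary convex set?

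**Theorem 1.** *Let $\kappa>1$.*

*(i) For every fixed $m\ge2$, both $R^*_T(\mathcal P^\kappa_m)$ and $R^{\rm kn}_T(\mathcal P^\kappa_m)$ are $\Theta(T^{\frac12-\frac1{2\kappa}})$. For $\kappa\ge3/2$, the same holds within online linear programming.*

*(ii) If $m=\lceil T^p\rceil$ for a fixed $p>\kappa^2/(\kappa^2-1)$, then $R^{\rm kn}_T(\mathcal P^\kappa_m)=\widetilde\Theta(T^{\frac12-\frac1{2\kappa+2}})$, where $\widetilde\Theta$ hides at most one factor of $\log T$.*

For $\kappa=2$ the two rates are $T^{1/4}$ and $T^{1/3}$. The exponent in (i) is smaller than that of Gao et al., although we drop uniqueness and allow no violation. Our policy is not first-order, however.

The lower bounds force the learner to commit before the hindsight price is known, as Besbes et al. (2024) do in one dimension. When $Y^*$ is curved, that price keeps sliding along its boundary until the last round.

The policy for (i) starts with dual gradient descent (Li, Sun & Ye, 2020; Balseiro et al., 2023). We restart it in doubling epochs with step sizes set by the growth exponent, a technique of Hazan & Kale (2011) and Ramdas & Singh (2013). Each restart is at the centroid of an estimate of $Y^*$. This plays the role of conservativeness with respect to gaps in Besbes et al. (2024). The policy ends with a few re-solves near the horizon, as in Bumpensanti & Wang (2020), each of which removes only half of the imbalance in stock.

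### 1.1 Summary of contributions

- We determine the minimax regret under dual growth up to a constant factor, with no assumption of uniqueness, smoothness or polyhedral structure.
- We show that curvature of the optimal price set causes polynomial regret. One two-resource packing problem in which all rewards are equal has optimal regret $\Theta(T^{1/6})$.
- We give a policy that attains the optimal rate without knowing the distribution.
- We find the exponent for many resources. It shows that the constant in (i) cannot be polylogarithmic in $m$.

## 2. From dual growth to the geometry of optimal prices

Throughout, $\|\cdot\|$ is the Euclidean norm and
$$q=\frac\kappa{\kappa-1},\qquad \rho_n=n^{-\frac1{2\kappa}},\qquad \rho=\rho_T,\qquad \tau_n=\frac{\log(en)}{\sqrt n}.$$
The rate in Theorem 1(i) is thus $\rho\sqrt T$, and $\rho^\kappa=T^{-1/2}$. We write $\lesssim$ for inequality up to a constant $C$. Constants may depend on $\kappa,\lambda,B,b_0$ and on the order of a moment. They may also depend on $m$, except in Sections 3.2 and 4.2. We assume that $T$ is large.

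Each $f_t$ is convex and $G$-Lipschitz, with $G=B\sqrt m$. Since $f_t(y)\ge\langle b,y\rangle$ and $f_t(0)\le B$, the minimizers of $f$ and of $\sum_tf_t$ lie in
$$\mathcal Y=\{y\ge0:\|y\|_1\le2B/b_0\}.$$
Convexity extends (1) to all $y\ge0$:
$$f(y)-f^*\ge\lambda\min\{d(y),d(y)^\kappa\}. \tag{2}$$
For $0\le v\le\lambda$, the quantity $vd-\lambda\min\{d,d^\kappa\}$ is positive only if $d\le(v/\lambda)^{q-1}$. Hence
$$v\,d(y)\le f(y)-f^*+\lambda^{1-q}v^q. \tag{3}$$
Evaluating the dual at a point of $Y^*$ chosen from the first $n$ requests gives
$$\mathbb E[\mathrm{OPT}\mid\theta_1,\dots,\theta_n]\le\min_{Y^*}\sum_{t\le n}f_t+(T-n)f^*. \tag{4}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Almost surely $f_t$ is affine on $Y^*$. Its slope $\xi_t$ can be chosen as a function of $\theta_t$ with $\|\xi_t\|\le G$ and $\mathbb E\xi_t=0$.*

Let $\hat f_n=\frac1n\sum_{t\le n}f_t$. We estimate $Y^*$ by the region where $\hat f_n$ is nearly flat:
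$$K_n=\mathrm{conv}\{y\in\mathcal Y:\ \hat f_n(y)\le\hat f_n(y')+\tau_n\|y-y'\|+\tau_n^2\ \text{ for all }y'\in\mathcal Y\}.$$

**Lemma 2.** *There is an event $\mathcal E_n$, determined by $\theta_1,\dots,\theta_n$, with $\Pr(\mathcal E_n^c)\lesssim n^{-k}$ for every fixed $k$, on which the following hold.*

*(a) If $\|u\|+\tau_n\le\lambda$, then*
$$\min_{\mathcal Y}(\hat f_n+\langle u,\cdot\rangle)\ge\min_{Y^*}(\hat f_n+\langle u,\cdot\rangle)-C(\|u\|^q+\tau_n^q+\tau_n^2).$$

*(b) $Y^*\subseteq K_n$, and $d(y)\lesssim\rho_n$ for all $y\in K_n$.*

### 2.1 The picture with two resources

Call a two-resource instance *critical* if each menu contains a "full service" option $(\bar c,\alpha)$ such that:

- **(C1)** $b=\mathbb E\alpha$, and the covariance of $\alpha$ is nonsingular;
- **(C2)** every option $(c,a)$ satisfies $\bar c-c\ge\|\alpha-a\|$;
- **(C3)** $f(y)-\mathbb E\bar c$ is between two positive constant multiples of $r^\kappa$ whenever $y\ge0$, $\|y\|=1+r$ and $0<r\le1$.

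By (C2), $f_t(y)=\bar c_t+\langle y,b-\alpha_t\rangle$ when $\|y\|\le1$. So $f^*=\mathbb E\bar c$, the set $Y^*$ is the quarter disc $\{y\ge0:\|y\|\le1\}$, and (1) holds. The following instances are critical (Appendix, Lemma 8).

**Example A** (accept/reject, $\kappa\ge3/2$). Let $\alpha=(\cos\phi,\sin\phi)$ with $\phi$ uniform on $[0,\pi/2]$. Let $\bar c=1+V$, where $V$ is independent of $\phi$ and $\Pr(V\le v)=v^{\kappa-3/2}$ on $[0,1]$. For $\kappa=3/2$, take $V=0$.

**Example B** (any $\kappa>1$). Let $\alpha$ be uniform on $\{1,2\}^2$ and let $\psi(v)=\|v\|+\|v\|^q/q$. The menu consists of rejection and the options $(6-\psi(v),\,\alpha-v)$ with $v\ge0$, $\|v\|\le1$.

Here is the heuristic behind the rate. With constant probability, demand exceeds the stock by a vector of length about $\sqrt T$, and this excess must be shed. With $s$ rounds left, its direction is uncertain by an angle $\sqrt{s/T}$, so shedding it by then wastes $\sqrt T\cdot s/T$. Shedding it within the last $s$ rounds instead costs an extra $s(\sqrt T/s)^q$. The two costs balance at $s=\rho T$, where both equal $\rho\sqrt T$.

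## 3. Lower bounds using curvature

**Theorem 2.** *On any fixed critical instance, every policy has regret $\Omega(T^{\frac12-\frac1{2\kappa}})$, even if it knows $P$.*

Adding unused resources with $b_i=1$ adds the sum of their prices to $f$. This preserves (1), after a reduction of $\lambda$ that does not depend on how many are added. So Theorem 2 gives the lower bounds in Theorem 1(i).

The proof expresses regret through a nonnegative waste. It then conditions on the first $T-s$ rounds and splits according to how much has been shed.

### 3.1 Proof of Theorem 2

Let $w_t=\alpha_t-a_t$ be the demand shed in round $t$, and let $k_t=\bar c_t-c_t\ge\|w_t\|$ be the reward given up. Let $N=\sum_t(\alpha_t-b)$ be the excess demand. Feasibility means $\sum_tw_t\ge N$, so $\sum_t\|w_t\|\ge\|N_+\|$. The *waste* therefore satisfies
$$U:=\sum_tk_t-\|N_+\|\ \ge\ \sum_t(k_t-\|w_t\|)\ \ge\ 0. \tag{5}$$

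We have $\min_{Y^*}\sum_tf_t=\sum_t\bar c_t-\|N_+\|$. Lemma 2(a), with $n=T$ and $u=0$, gives
$$\text{regret}\ge\mathbb EU-CT(\tau_T^q+\tau_T^2)=\mathbb EU-o(\rho\sqrt T),$$
because $1-q/2=\frac12-\frac1{2\kappa-2}$.

Let $s\to\infty$ with $s=o(T)$. Call the last $s$ rounds *late*, and let $\mathcal F$ be the history before them. Write $N=N'+N''$, where $N''$ is the contribution of the late rounds, and let $D=\sum_{t\le T-s}w_t$. By (C1) and the central limit theorem, the event
$$\mathcal H=\{N'\in[\sqrt T,2\sqrt T]^2\}$$
has probability bounded away from zero.

**Lemma 3.** *On $\mathcal H\cap\{\|D\|\ge\sqrt T/2\}$, we have $\mathbb E[U\mid\mathcal F]\gtrsim s/\sqrt T$. The constant depends only on the law of $\alpha$.*

*Proof.* Let $\omega$ be a unit vector orthogonal to $D$. Suppose that $\|N''\|\le\sqrt T/4$. Then $N>0$ and $\|N\|\le4\sqrt T$. Put $e=N/\|N\|$. Feasibility gives $\sum_{\rm late}\|w_t\|\ge\langle e,N-D\rangle$. Using $1-\cos x\ge\frac12\sin^2x$, we get
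$$U\ge\|D\|-\langle e,D\rangle\ge\tfrac12\|D\|\langle e,\omega\rangle^2\ge\frac{\langle N,\omega\rangle^2}{64\sqrt T}.$$

Given $\mathcal F$, the variable $\langle N,\omega\rangle$ is a constant plus a sum of $s$ bounded i.i.d. terms. Their variance is bounded below uniformly in $\omega$. By the Berry–Esseen theorem, $\langle N,\omega\rangle^2\ge s/C$ with probability at least $3/4$. By Chebyshev's inequality, $\|N''\|\le\sqrt T/4$ with probability at least $3/4$. Since $U\ge0$, the lemma follows. ∎

It remains to treat $\mathcal H\cap\{\|D\|<\sqrt T/2\}$. Now put $e=N'/\|N'\|$ and $y=(1+\rho)e$. The definition of $f_t$ gives
$$k_t\ge\langle y,w_t\rangle-\big(f_t(y)-\bar c_t-\langle y,b-\alpha_t\rangle\big).$$
For late $t$, the bracket has conditional mean $f(y)-f^*\lesssim\rho^\kappa=T^{-1/2}$, by (C3). We also have $\sum_{t\le T-s}k_t\ge\langle e,D\rangle$ and $\sum_{\rm late}\langle e,w_t\rangle\ge\langle e,N-D\rangle$. Therefore
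$$\begin{aligned}\mathbb E\Big[\sum_tk_t\,\Big|\,\mathcal F\Big]&\ge\langle e,D\rangle+(1+\rho)\big(\|N'\|-\langle e,D\rangle\big)-\frac{Cs}{\sqrt T}\\&\ge\|N'\|+\frac{\rho\sqrt T}2-\frac{Cs}{\sqrt T}.\end{aligned}$$

On the other hand,
$$\mathbb E[\|N_+\|\mid\mathcal F]\le(\|N'\|^2+Cs)^{1/2}\le\|N'\|+Cs/\sqrt T.$$
Thus $\mathbb E[U\mid\mathcal F]\ge\rho\sqrt T/2-C_1s/\sqrt T$, where $C_1$ does not depend on $s$.

Take $s=\lfloor\rho T/(4C_1)\rfloor$. In both cases $\mathbb E[U\mid\mathcal F]\gtrsim\rho\sqrt T$ on $\mathcal H$, and $U\ge0$ elsewhere. This proves Theorem 2. ∎

### 3.2 Lower bounds with many resources

With many resources we can make fast shedding more expensive. Each use of it disturbs the other resources in a new direction. These disturbances almost cancel in expectation, so they barely affect $f$.

**Theorem 3.** *For every $\kappa>1$ and large $T$, there is an instance in $\mathcal P_m^\kappa$, with $m=O(T^{\kappa^2/(\kappa^2-1)})$, on which every policy has regret $\Omega(T^{\frac12-\frac1{2\kappa+2}})$.*

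*Proof.* Let $R=T^{\frac12-\frac1{2\kappa+2}}$, so that $R^{2q-1}=T^{q/2}$. Let $\varepsilon=1/(4R)$, and let $M$ be the smallest power of $4$ with $\sqrt M\ge4\kappa\varepsilon^{-q}$.

Let $H$ be the $M\times M$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. Its rows $H_i$ are orthogonal sign vectors whose average is $M^{-1/2}\mathbf 1$. Define
$$h_i=(H_i,-H_i),\qquad Z=\{z\in\mathbb R_+^{2M}:\|z\|_1\le1,\ \langle h_i,z\rangle\ge0\text{ for all }i\},$$
and let $\Psi(v')=\max_{z\in Z}\langle v',z\rangle\ge0$.

We add $2M$ resources, each with $b_i=2$, to Example B. A request consists of $\alpha$ and an independent uniform label $i\in\{1,\dots,M\}$. Besides rejection, it offers
$$\text{reward }\ 6-\psi(v)-\Psi(v'),\qquad\text{consumption }\ (\alpha-v,\ \ 2\cdot\mathbf 1-v'+\chi h_i),$$
where $v\ge0$, $v'\in[-1,1]^{2M}$ and $\chi\in\{0,1\}$. A *slow* option has $\chi=0$ and $\|v\|\le\varepsilon$. A *fast* option has $\chi=1$ and $\|v\|\le1$. This instance satisfies (1) with $\lambda$ depending only on $\kappa$ (Appendix, Lemma 9).

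Let $k_t=6-c_t$, and define $w_t$, $N$ and $U$ using the first two resources. Then (5) and Lemma 3 remain valid.

If $\|N_+\|\le\varepsilon T$, the hindsight optimum can use the slow option $v=N_+/T$, $v'=0$ in every round. By Hoeffding's inequality this condition fails with probability $o(1/T)$. Hence
$$\text{regret}\ge\mathbb EU-O(T^{1-q/2})-o(1)=\mathbb EU-o(R).$$

Take $s=\lfloor R\sqrt T\rfloor$. On $\mathcal H\cap\{\|D\|\ge\sqrt T/2\}$, Lemma 3 gives $\mathbb E[U\mid\mathcal F]\gtrsim R$.

On $\mathcal H\cap\{\|D\|<\sqrt T/2\}$, suppose that $\|N''\|\le\sqrt T/4$, which has conditional probability at least $3/4$. Then $\sum_{\rm late}\|w_t\|\ge\|N\|-\|D\|\ge\sqrt T/2$. Slow options contribute at most $\varepsilon s\le\sqrt T/4$ to this sum. So either rejections or fast options contribute at least $\sqrt T/8$.

A rejection has $k_t-\|w_t\|\ge3\ge\|w_t\|$. In the first case, (5) therefore gives $U\ge\sqrt T/8\gtrsim R$.

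In the second case, let $n$ be the number of late fast rounds and let $I$ be their set of labels. Jensen's inequality and (5) give
$$U\ge\sum_t\|v_t\|^q/q\gtrsim n^{1-q}T^{q/2}.$$
Next put $\bar H=\sum_{i\in I}H_i/(M\sqrt{|I|})$ and $z=(\bar H_+,\bar H_-)$. Then $\|z\|_1\le\sqrt M\|\bar H\|=1$ and $\langle h_j,z\rangle=\mathbf 1\{j\in I\}/\sqrt{|I|}$, so $z\in Z$. Weighting the $2M$ added budget constraints by $z$ yields
$$\sum_{t\text{ served}}\Psi(v_t')+2\,\#\{\text{rejections}\}\ \ge\sum_{t\text{ served}}\chi_t\langle h_{i_t},z\rangle\ \ge\ \frac n{\sqrt{|I|}}\ \ge\ \sqrt n.$$
By (5), $U\ge\sqrt n$.

If $n\ge R^2$, this gives $U\ge R$. Otherwise the Jensen bound gives $U\gtrsim R^{2-2q}T^{q/2}=R$. Hence $\mathbb EU\gtrsim R$. ∎

## 4. Upper bounds using centring and draining

We keep accounts as follows. In round $t$ the policy may write off some stock $\zeta_t\ge0$. Define
$$g_t=b-a_t-\zeta_t,\qquad S_t=\sum_{i\le t}g_i,\qquad \ell_t(y)=c_t+\langle y,g_t\rangle,\qquad L_t=f_t-\ell_t.$$
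We call $S_t$ the *surplus* and $L_t$ the *loss*. The loss is nonnegative on $\mathbb R^m_+$. The first $t$ choices fit within the stock whenever $\|S_t\|_\infty\le b_0(T-t)$.

To *use price $y$* means to take an option that attains $f_t(y)$, with a fixed measurable tie-break. Fix a $(1/T)$-net of $\mathcal Y$ of size $O(T^m)$. A *rule* either uses one price from this net or always rejects. For a distribution $\pi$ over rules, $\hat c(\pi)$ and $\hat a(\pi)$ denote its average reward and consumption on the first $T_0$ requests, where $T_0$ is defined below.

> **Algorithm 1: CentreThenDrain**
>
> Set $\gamma=(1+\kappa)/2$, $J=\lceil\log_2(1/\rho)\rceil$, $n_j=\lceil2^{-\gamma j}\rho T\rceil$ for $0\le j<J$, and $T_0=T-\sum_jn_j$.
>
> **Centre.** Reject the first request, with $\zeta_1=0$. Then for $n=1,2,4,\dots$ below $T_0$:
> 1. Reset $y_{n+1}$ to the centroid of $K_n$ within its affine hull. Set $\eta=\rho_n/\sqrt n$.
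> 2. For $t=n+1,\dots,\min(2n,T_0)$, use price $y_t$. Set $y_{t+1}=(y_t-\eta(b-a_t))_+$ and $g_t=(y_t-y_{t+1})/\eta$.
>
> **Drain.** For $j=0,\dots,J-1$, with current surplus $S^j$:
> 1. Set $u_j=S^j/(2n_j)$ if $\|S^j\|\le b_0n_j$, and $u_j=0$ otherwise.
> 2. Let $\pi_j$ maximize $\hat c(\pi)$ subject to $\hat a(\pi)\le b+u_j$.
> 3. For $n_j$ rounds, apply a fresh rule drawn from $\pi_j$, and write off $\zeta^j=b+u_j-\hat a(\pi_j)$.
>
> The actual policy follows these choices until one would exceed the stock. From then on it rejects.

**Theorem 4.** *For every $\kappa>1$ and fixed $m$, Algorithm 1 has regret $O(T^{\frac12-\frac1{2\kappa}})$ uniformly over $\mathcal P_m^\kappa$.*

### 4.1 Proof of Theorem 4

We analyse the uninterrupted run and subtract the interrupted rounds at the end. In this subsection, $\min$ and $\max$ of a function without a subscript are over $Y^*$.

For $j<J$ we have $2^j\le1/\rho$. Since $1<\gamma<\kappa$, it follows that
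$$T_0\ge T/2,\qquad n_j\le2\cdot2^{-\gamma j}\rho T,\qquad \frac{2^{-j}\sqrt T}{n_j}\le2^{(\gamma-1)j}\rho^{\kappa-1}\le\rho^{\kappa-\gamma}. \tag{6}$$

We first show that the centring phase has small loss at all optimal prices simultaneously.

**Lemma 4.** *We have $\mathbb E\max\sum_{t\le T_0}L_t\lesssim\rho\sqrt T$. Also, $Q_0:=\max_{t\le T_0}\|S_t\|$ satisfies $\|Q_0\|_{L^k}\lesssim\sqrt T$ for every fixed $k$.*

*Proof.* Consider the epoch that starts after $n$ requests. Let $p$ be its starting price, and let $p^*$ be the point of $Y^*$ nearest to $p$. By Lemma 2(b), every $L^k$ norm of $\|p-p^*\|$ is $O(\rho_n)$.

The price update gives $\zeta_t\ge0$ and $\langle\zeta_t,y_{t+1}\rangle=0$, so $\langle\zeta_t,y_t\rangle=\eta\langle\zeta_t,g_t\rangle$. Therefore
$$\begin{aligned}L_t(p^*)&=f_t(p^*)-f_t(y_t)+\langle g_t,y_t-p^*\rangle+\eta\langle\zeta_t,g_t\rangle\\&\le f_t(p^*)-f_t(y_t)+\frac{\|y_t-p^*\|^2-\|y_{t+1}-p^*\|^2}{2\eta}+\frac{\eta G^2}2,\end{aligned}$$
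where we used $\|g_t\|^2+2\langle\zeta_t,g_t\rangle\le\|b-a_t\|^2$.

Let $X_t=\sum_{i=n+1}^tL_i(p^*)+\|y_{t+1}-p^*\|^2/(2\eta)$ and $\Delta_t=f_t(p^*)-f_t(y_t)$. Then
$$X_t-X_{t-1}\le\Delta_t+\eta G^2/2.$$
Moreover, $\Delta_t$ has nonpositive conditional mean, and $|\Delta_t|\le G\sqrt{2\eta X_{t-1}}$.

Condition on $p$, take $x\ge X_n+n\eta G^2/2$, and stop when $X_t$ first exceeds $2x$. If this happens, the stopped sum of the $\Delta_t$ exceeds $x$. Its increments are at most $2G\sqrt{\eta x}$ in absolute value, so Azuma's inequality gives
$$\Pr\big(\max_tX_t>2x\mid p\big)\le\exp\big(-x/(8G^2\eta n)\big).$$
Hence every $L^k$ norm of $\max_tX_t$ is $O(\rho_n^2/\eta+\eta n)=O(\rho_n\sqrt n)$.

The surplus gained within the epoch up to round $t$ is $(p-y_{t+1})/\eta$. Its norm is at most $\|p-p^*\|/\eta+\sqrt{2X_t/\eta}$, and the maximum of this over $t$ is $O(\sqrt n)$ in $L^k$. Summing over epochs proves the claim about $Q_0$.

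By Lemma 1, the total loss $L$ of the epoch agrees on $Y^*$ with the affine function
$$\tilde L(y)=L(p^*)+\langle v,y-p^*\rangle,\qquad v=\sum_t(\xi_t-g_t),\qquad\mathbb E\|v\|^2\lesssim n.$$
On $\mathcal E_n$, Lemma 2(b) shows that $\tilde L+C\rho_n\|v\|\ge0$ on $K_n$.

We now use the Minkowski–Radon theorem (Bonnesen & Fenchel, 1934): if a compact convex set $K\subset\mathbb R^m$ has centroid $p$, then $p-(y-p)/m\in K$ for all $y\in K$. It implies that a nonnegative affine function on $K$ is at most $m+1$ times its value at $p$. So on $\mathcal E_n$,
$$\max L\le(m+1)\big(L(p^*)+C\rho_n\|v\|\big).$$
Off $\mathcal E_n$ we use $\max L\le L(p^*)+C\|v\|$ and the Cauchy–Schwarz inequality. This gives $\mathbb E\max L\lesssim\rho_n\sqrt n$. Since $\kappa>1$, these bounds grow geometrically over the epochs, and their sum is $O(\rho\sqrt T)$. ∎

For the draining phase, fix $\beta$ with $2^{-\gamma}<\beta<1/2$, and define $\delta>0$ by $(1+\delta)^2/2=1-\beta$. We use the multiplicative Chernoff bounds in the following form. For i.i.d. $Z_i\in[0,C]$ with mean $\mu$, and for $x\ge0$,
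$$\Pr\Big(\sum_{i\le n}Z_i\ge(1+\delta)n\mu+x\Big)\le e^{-x/C'},\qquad\Pr\Big((1+\delta)\sum_{i\le n}Z_i\le n\mu-x\Big)\le e^{-x/C'}. \tag{7}$$

Write $\hat f=\hat f_{T_0}$ and $\tau=\tau_{T_0}$. For a rule $r$, let $a(r)$ be its expected consumption. If $(c,a)$ is its choice on $\theta_t$, the quantity $f_t(y)-c-\langle y,b-a\rangle$ is nonnegative, bounded on $Y^*$ and $2G$-Lipschitz. Let $\Lambda_r(y)$ be its expectation, and let $\hat\Lambda_r(y)$ be its average over the first $T_0$ requests.

Let $\mathcal E$ be the event that $\mathcal E_{T_0}$ holds and that, for all rules $r$ and all $y\in Y^*$,
$$\|\hat a(r)-a(r)\|\le\tau,\qquad\Lambda_r(y)\le(1+\delta)\hat\Lambda_r(y)+\frac{C\log T}T. \tag{8}$$
Apply Hoeffding's inequality and (7), with a union bound over the rules and a $(1/T)$-net of $Y^*$. This gives $\Pr(\mathcal E^c)\lesssim1/T$. Both inequalities in (8) pass to mixtures of rules, including mixtures chosen from the data.

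**Lemma 5.** *There are random variables $Q_0,\dots,Q_J$ with $\|Q_j\|_{L^k}\lesssim2^{-j}\sqrt T$ for every fixed $k$, and an event $\mathcal G\subseteq\mathcal E$ with $\Pr(\mathcal G^c)\lesssim1/T$, such that on $\mathcal G$:*

- *$u_j=S^j/(2n_j)$ and $\|u_j\|\le\min\{Q_j/n_j,\lambda/2\}$ for all $j<J$;*
- *$\|S_T\|\le Q_J$;*
- *at most $1+2Q_J/b_0$ rounds are lost to interruption.*

*Proof.* In draining epoch $j$,
$$g_t=-u_j+(\hat a(\pi_j)-a(\pi_j))+(a(\pi_j)-a_t).$$
Let $M_j$ be the largest norm of a partial sum of the last term within the epoch. By the maximal form of Azuma's inequality, $\|M_j\|_{L^k}\lesssim\sqrt{n_j}$.

Define $Q_{j+1}=Q_j/2+n_j\tau+M_j$. By (6),
$$\sum_{j<J}2^jn_j\tau\lesssim\rho T\tau\lesssim\sqrt T,\qquad\sum_{j<J}2^j\sqrt{n_j}\lesssim\sqrt{2^J\rho T}\lesssim\sqrt T.$$
Together with Lemma 4, this proves the moment bound.

Let $\mathcal G$ be the event that $\mathcal E$ holds and $Q_j\le\frac12\min\{\lambda,b_0\}\,n_j$ for all $j<J$. By (6) and Markov's inequality, each of these $J$ inequalities fails with probability $O(\rho^{(\kappa-\gamma)k})$. A large $k$ gives $\Pr(\mathcal G^c)\lesssim1/T$.

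On $\mathcal G$, induction on $j$ gives $\|S^j\|\le Q_j$ and $u_j=S^j/(2n_j)$. It also gives $\|S_t\|\le2Q_{j+1}$ throughout epoch $j$, and $\|S_T\|\le Q_J$.

In the centring phase, $\|S_t\|\le b_0n_0\le b_0(T-t)$. In epoch $j<J-1$, $\|S_t\|\le b_0n_{j+1}\le b_0(T-t)$. So an interruption can occur only in the last epoch, at a round with $b_0(T-t)<2Q_J$. ∎

Let $A_j$ be the sum of the $\ell_t$ over all rounds before draining epoch $j$, with $A_J=\sum_{t\le T}\ell_t$. It is affine with slope $S^j$. Let $F_j$ be the sum of the $f_t$ over epoch $j$. The next lemma says that an epoch flattens $A_j$ by at most a fixed factor.

**Lemma 6.** *There are random variables $e_j\ge0$ with $\sum_{j<J}\mathbb Ee_j\lesssim\rho\sqrt T$ such that, on $\mathcal G$ and at every point of $Y^*$,*
$$A_{j+1}\ge\beta A_j+(1-\beta)\min A_j+F_j-e_j. \tag{9}$$

*Proof.* Write $u=u_j$ and $\pi=\pi_j$. By linear programming duality, there is $y^\circ\ge0$ such that
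$$\hat c(\pi)\ge\hat c(r)+\langle y^\circ,b+u-\hat a(r)\rangle\quad\text{for every rule }r.$$
The rejecting rule gives $\langle y^\circ,b+u\rangle\le B$, so $y^\circ\in\mathcal Y$. The net price nearest to $y^\circ$ then gives $\hat c(\pi)\ge\hat f(y^\circ)+\langle u,y^\circ\rangle-2G/T$. Since $\tau^q+\tau^2\lesssim T^{-1/2}$, Lemma 2(a) yields
$$\hat c(\pi)\ge\min(\hat f+\langle u,\cdot\rangle)-C(\|u\|^q+T^{-1/2}).$$

Given the past, the losses in epoch $j$ are i.i.d. Their mean at $y\in Y^*$ is $\mu(y)=\Lambda_\pi(y)+\langle\zeta^j,y\rangle$. By (8) and the definition of $\zeta^j$,
$$\mu(y)\le(1+\delta)\big(\hat f(y)+\langle u,y\rangle-\hat c(\pi)\big)+C\log T/T.$$
On $Y^*$, the function $\hat f$ is affine with slope $\bar\xi=T_0^{-1}\sum_{t\le T_0}\xi_t$. Combining the last two displays and using $n_ju=S^j/2$, we obtain
$$n_j\mu(y)\le\frac{1+\delta}2\big(A_j(y)-\min A_j\big)+Cn_j\big(\|u\|^q+\|\bar\xi\|+T^{-1/2}\big).$$

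Let $L^j=A_j+F_j-A_{j+1}$ be the total loss of the epoch, and let $e'_j=\max\,(L^j-(1+\delta)n_j\mu)_+$. By (7) and a $(1/T)$-net of $Y^*$, we have $\mathbb Ee_j'\lesssim\log T$. Since $(1+\delta)^2/2=1-\beta$, inequality (9) holds with
$$e_j=e_j'+Cn_j\big((Q_j/n_j)^q+\|\bar\xi\|+T^{-1/2}\big).$$

We have $\mathbb E\|\bar\xi\|\lesssim T^{-1/2}$, $\sum_jn_j\lesssim\rho T$ and $J\log T\lesssim\rho\sqrt T$. Finally, (6) and Lemma 5 give
$$\sum_jn_j\,\mathbb E(Q_j/n_j)^q\lesssim\rho T\rho^\kappa\sum_j2^{j(q(\gamma-1)-\gamma)}\lesssim\rho\sqrt T,$$
because $\gamma<\kappa$ makes $q(\gamma-1)-\gamma$ negative. ∎

The right side of (9) is monotone in $A_j$. We can therefore compare $A_j$ with a process that does not depend on the policy. Define
$$W_0=\sum_{t\le T_0}f_t,\qquad W_{j+1}=\beta W_j+F_j,\qquad \Phi=\min W_J+(1-\beta)\sum_{j<J}\min W_j.$$
Let $e_{-1}=\max(W_0-A_0)$, which is bounded in Lemma 4. Induction using (9) shows that on $\mathcal G$, at every point of $Y^*$,
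$$A_j\ge W_j+(1-\beta)\sum_{i=0}^{j-1}\min W_i-\sum_{i=-1}^{j-1}e_i. \tag{10}$$

**Lemma 7.** *$\mathbb E\Phi\ge\mathbb E\,\mathrm{OPT}-C\rho\sqrt T$.*

*Proof.* We use Theorem 1.1 of Zhai (2018). It states that a sum of $n$ i.i.d. centred vectors in $\mathbb R^m$, each of norm at most $G$, is within Wasserstein-2 distance $5\sqrt m\,G(1+\log n)$ of the centred Gaussian with the same covariance.

By Lemma 1, $W_j$ is affine on $Y^*$. Its slope is a combination of independent block sums of the $\xi_t$, with weights $1,\beta,\dots,\beta^j$. We apply Zhai's theorem to each block. This couples the slope, within expected distance $C\log T$, to $\sigma_j\Gamma$, where
$$\Gamma\sim\mathcal N(0,\mathrm{Cov}\,\xi_1),\qquad\sigma_0^2=T_0,\qquad\sigma_{j+1}^2=\beta^2\sigma_j^2+n_j.$$

Fix $y^*\in Y^*$, and let $\nu=-\mathbb E\min\langle\Gamma,\cdot-y^*\rangle\in[0,C]$. The map $v\mapsto\min\langle v,\cdot-y^*\rangle$ is Lipschitz and positively homogeneous. Hence
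$$\big|\mathbb E\min W_j-\mathbb EW_j(y^*)+\nu\sigma_j\big|\lesssim\log T.$$
For $j=0$, this and (4) give $\mathbb E\,\mathrm{OPT}\le Tf^*-\nu\sigma_0+C\log T$.

Since $W_J+(1-\beta)\sum_{j<J}W_j=\sum_{t\le T}f_t$, we also get
$$\mathbb E\Phi\ge Tf^*-\nu\Big(\sigma_0+\sum_{j<J}(\sigma_{j+1}-\beta\sigma_j)\Big)-C\log^2T.$$
Finally,
$$\sigma_{j+1}-\beta\sigma_j\le\frac{n_j}{2\beta\sigma_j}\le\frac{n_j}{2\beta^{j+1}\sqrt{T_0}}.$$
These terms sum to $O(\rho\sqrt T)$, because $2^{-\gamma}<\beta$. ∎

The uninterrupted reward equals $A_J(y)-\langle S_T,y\rangle$ for any $y$. By (10) and Lemma 5, the actual reward on $\mathcal G$ is at least
$$\Phi-\sum_{j=-1}^{J-1}e_j-C(1+Q_J).$$
Off $\mathcal G$ the reward is nonnegative, while $\Phi\le\sum_tf_t(y^*)\lesssim T$ always and $\Pr(\mathcal G^c)\lesssim1/T$. Take expectations, and use Lemmas 4, 6 and 7 together with $\mathbb EQ_J\lesssim2^{-J}\sqrt T\le\rho\sqrt T$. This proves Theorem 4, and completes Theorem 1(i). ∎

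### 4.2 Upper bounds with many resources

When $P$ is known, a single draining epoch matches Theorem 3 up to a logarithm.

**Theorem 5.** *For all $m$, $R_T^{\rm kn}(\mathcal P_m^\kappa)\le CT^{\frac12-\frac1{2\kappa+2}}\log(2mT)$, where $C$ does not depend on $m$.*

*Proof.* Let $l=\log(2mT)$ and $s=\lceil T^{\kappa/(\kappa+1)}l^{1/(\kappa+1)}\rceil$. We prove the stronger bound $C\sqrt{sl}$. We may assume that $l/T$ is below a small constant, since otherwise this bound exceeds $BT$ for a suitable $C$.

For $\|u\|_\infty\le\frac12\min\{\lambda,b_0\}$, let $\pi_u$ be a randomized choice from the menu that maximizes $\mathbb Ec$ subject to $\mathbb Ea\le b+u$. By duality and (3), its value is
$$\min_{y\ge0}\big(f(y)+\langle u,y\rangle\big)\ge f^*+\min_{Y^*}\langle u,\cdot\rangle-C\|u\|_\infty^q. \tag{11}$$

Follow $\pi_0$ for $T-s$ rounds, writing off $b-\mathbb Ea$ in each round. Then $\mathbb Eg_t=0$ and $\mathbb E\ell_t\equiv f^*$. The loss is continuous and nonnegative, and has mean zero at each point of $Y^*$. So $\ell_t=f_t$ on $Y^*$ almost surely.

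By Hoeffding's inequality, $S=S_{T-s}$ satisfies $\|S\|_\infty\lesssim\sqrt{Tl}$ with probability at least $1-1/T$. If this fails, reject the remaining requests. Otherwise $u=S/s$ satisfies $\|u\|_\infty\lesssim(l/T)^{\frac12-\frac1{\kappa+1}}$. It is therefore in the allowed range, and the choices so far fit within the stock. Follow $\pi_u$ for the last $s$ rounds.

By (11), the conditional expectation of the uninterrupted reward is at least
$$\min_{Y^*}\sum_{t\le T-s}f_t+sf^*-Cs^{1-q}(Tl)^{q/2}.$$
By (4), the first two terms are at least the conditional expectation of $\mathrm{OPT}$. The last term is $O(\sqrt{sl})$ by the choice of $s$.

With probability at least $1-1/T$, for all $i\le s$, the total consumption after $i$ of the last rounds is at most
$$Tb-(s-i)(b+u)+C\sqrt{sl}\,\mathbf 1.$$
Since $b+u\ge(b_0/2)\mathbf 1$, interruption costs $O(\sqrt{sl})$ rounds. The two failure events add $O(1)$ to the regret. ∎

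Theorems 3 and 5, with unused resources added to the hard instance, prove Theorem 1(ii).

## 5. Discussion and future work

In one dimension every set of optimal prices is an interval, and the multisecretary exponent of Besbes et al. (2024) is $\frac12-\frac1{2\kappa-2}$. Two resources allow a curved set, and the exponent becomes $\frac12-\frac1{2\kappa}$. With polynomially many resources, the learner's corrections create imbalances of their own, and the exponent becomes $\frac12-\frac1{2\kappa+2}$. All three tend to $\frac12$ as $\kappa\to\infty$.

The two-resource effect occurs on simple fixed distributions. Theorems 2 and 4 give the exact order of the optimal regret in Example A, where capacity equals mean demand. It is $\Theta(T^{1/6})$ when all rewards equal one, and $\Theta(T^{3/10})$ when rewards are uniform on $[1,2]$. The $O(\log^2T)$ guarantee of Jiang et al. (2022) therefore cannot extend to a continuum of consumption directions without further assumptions.

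Several questions remain. Algorithm 1 needs $\kappa$, and we make no claim that it is computationally efficient. Our accept/reject lower bound covers $\kappa\ge3/2$; for smaller $\kappa$ we use larger menus, and accept/reject problems may be easier in that range. With many resources, our upper bound needs $P$ and our hard instance has indivisible options. We do not know the rate there when $P$ must be learned, or when all menus are convex.

## Appendix

### Section 2

*Proof of Lemma 1.* Fix $y^\circ$ in the relative interior of $Y^*$. Let $(c,a)$ attain $f_t(y^\circ)$, and let $\xi_t$ be the projection of $b-a$ onto the span of $Y^*-y^\circ$. For $y\in Y^*$,
$$f_t(y)-f_t(y^\circ)-\langle\xi_t,y-y^\circ\rangle\ge0,$$
and the left side has mean $-\langle\mathbb E\xi_t,y-y^\circ\rangle$. Since $y^\circ$ is relatively interior, this forces $\mathbb E\xi_t=0$. The left side then has mean zero. It vanishes almost surely on a countable dense subset of $Y^*$, and by continuity on all of $Y^*$. ∎

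*Proof of Lemma 2.* Write $\tau=\tau_n$. Let $\mathcal E_n$ be the event that
$$|(\hat f_n-f)(y)-(\hat f_n-f)(y')|\le\tau\|y-y'\|+\tau^2\quad\text{for all }y,y'\in\mathcal Y.$$
For a fixed pair, Hoeffding's inequality shows that the left side exceeds $\tau\|y-y'\|$ with probability at most $2\exp(-\log^2(en)/(2G^2))$. Take a union bound over pairs from a net of mesh $\tau^2/(4G+2\tau)$, whose size is polynomial in $n$. Since $\hat f_n-f$ is $2G$-Lipschitz, the probability bound follows.

(a) For $y\in\mathcal Y$, let $y'$ be an $\ell_1$-nearest point of $Y^*$. On $\mathcal E_n$,
$$\hat f_n(y)-\hat f_n(y')+\langle u,y-y'\rangle\ge f(y)-f^*-(\tau+\|u\|)d(y)-\tau^2.$$
Now apply (3).

(b) On $\mathcal E_n$, every point of $Y^*$ satisfies the inequalities that define $K_n$. Conversely, if $y$ satisfies them, comparison with its nearest point in $Y^*$ gives
$$f(y)-f^*\le2\tau d(y)+2\tau^2.$$
When $4\tau\le\lambda$, inequality (3) with $v=4\tau$ yields $f(y)-f^*\lesssim\tau^q+\tau^2\lesssim n^{-1/2}$. This bound passes to the convex hull, and (2) gives $d(y)\lesssim\rho_n$. The finitely many $n$ with $4\tau>\lambda$ are absorbed into the constant. ∎

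**Lemma 8.** *Examples A and B, with $b=\mathbb E\alpha$, are critical.*

*Proof.* Conditions (C1) and (C2) are immediate. For (C3), let $y=(1+r)(\cos\phi_0,\sin\phi_0)\ge0$ with $0<r\le1$.

In Example A,
$$f(y)-\mathbb E\bar c=\mathbb E(\langle\alpha,y\rangle-1-V)_+=\frac{\mathbb E\,x_+^{\kappa-1/2}}{\kappa-1/2},\qquad x=(1+r)\cos(\phi-\phi_0)-1\le r.$$
We have $x>0$ only if $|\phi-\phi_0|\le\pi\sqrt{r/2}$. We have $x\ge r/2$ whenever $|\phi-\phi_0|\le\sqrt{r/2}$. Both events have probability of order $\sqrt r$, uniformly in $\phi_0\in[0,\pi/2]$. So the expression is of order $r^\kappa$.

In Example B, $\langle\alpha,y\rangle\le4\sqrt2<6$, so rejection is not optimal at $y$. Hence
$$f(y)-6=\max_{0\le t\le1}(rt-t^q/q)=r^\kappa/\kappa.\qquad∎$$

### Section 3

**Lemma 9.** *The instance in Theorem 3 has $Y^*=\{x\ge0:\|x\|\le1\}\times Z$. It satisfies (1) with $\lambda$ depending only on $\kappa$.*

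*Proof.* Write prices as $(x,z)\in\mathbb R_+^2\times\mathbb R_+^{2M}$. Let $r=(\|x\|-1)_+$, and let $d_Z$ be the $\ell_1$ distance from $z$ to $Z$. By the minimax theorem,
$$d_Z=\max_{\|v'\|_\infty\le1}\big(\langle v',z\rangle-\Psi(v')\big).$$
Put $\varphi_h(r)=\max_{0\le t\le h}(rt-t^q/q)$. The best option other than rejection has dual value
$$6+\langle x,\mathbb E\alpha-\alpha\rangle+d_Z+\max\{\varphi_\varepsilon(r),\ \varphi_1(r)-\langle h_i,z\rangle\}.$$

On the stated product set, the last two terms vanish. Rejection is no better there, because $\langle x,\alpha\rangle+2\|z\|_1<6$. So $f=6$ on this set. Outside it, $f\ge6+d_Z+\varphi_\varepsilon(r)>6$. This identifies $Y^*$.

Now suppose that $d(x,z)\le1$, so that $r\le1$ and $\|z\|_1\le2$. Then $\mathbb E\langle h_i,z\rangle\le2/\sqrt M\le\varepsilon^q/(2\kappa)$.

If $r^{\kappa-1}\le\varepsilon$, then $\varphi_\varepsilon(r)=r^\kappa/\kappa$. Otherwise $r^\kappa>\varepsilon^q$, and $\varphi_1(r)-\mathbb E\langle h_i,z\rangle\ge r^\kappa/(2\kappa)$. In either case,
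$$f(x,z)-6\ge d_Z+\frac{r^\kappa}{2\kappa}.$$
Since $d(x,z)\le d_Z+\sqrt2\,r$ and $d_Z\le1$, condition (1) follows. ∎
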